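# Sharp Inertia and Safeguard Bounds for the Split Common Fixed-Point Problem for Subgradient Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dang and Gao (2013) proved weak convergence of an inertial algorithm for the split common fixed-point problem under a safeguard on the inertia. We determine how far the safeguard can be relaxed when both operators are subgradient projections. Let the relaxation $\alpha$ and the normalized step size $\beta$ be constants in $(0,2)$, and put $\kappa=\alpha/(2-\alpha)+\beta/(2-\beta)$. For every bounded linear operator of rank at least three, a constant inertia $\theta\in[0,1)$ gives weak convergence on all consistent problems, from all pairs of starting points, if and only if $\kappa\theta(1+\theta)\le(1-\theta)^2$. The new part is necessity: beyond this bound, the iterates can grow exponentially or cycle on two finite systems of linear inequalities. If the rank is at least four, then beyond the same bound the factor $1/k^2$ in the safeguard can be replaced by $1/k^q$, for all Lipschitz convex constraints, exactly when $q>1$.

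## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point $x$ with
$$x\in C,\qquad Ax\in Q. \tag{1}$$
Here $C$ and $Q$ are closed convex sets in real Hilbert spaces $H_1$ and $H_2$, and $A:H_1\to H_2$ is bounded and linear. Byrne's CQ algorithm [2] solves (1) with the metric projections onto $C$ and $Q$. In the split common fixed-point problem [3, 4], these sets are given instead as the fixed-point sets of operators $U$ and $T$. A main reason for allowing $U$ and $T$ to be merely quasi-nonexpansive is that this class contains the subgradient projections, which handle convex inequalities by an explicit formula [5].

Dang and Gao [6] added an inertial term $\theta_k(x^k-x^{k-1})$ to the algorithm of Moudafi [4]. For any $\theta<1$, they proved weak convergence under the safeguard
$$0\le\theta_k\le\min\Big\{\theta,\ \frac1{k^2\|x^k-x^{k-1}\|^2}\Big\}. \tag{2}$$
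More generally, they allowed any $\theta_k\in[0,\theta]$ satisfying the condition of Alvarez and Attouch [7],
$$\sum_k\theta_k\|x^k-x^{k-1}\|^2<\infty. \tag{3}$$

A small constant inertia needs no safeguard. Let $\alpha,\beta\in(0,2)$ be the relaxation and the normalized step size of Algorithm 5 below, and consider the inequality
$$\kappa\,\theta(1+\theta)\le(1-\theta)^2,\qquad \kappa:=\frac{\alpha}{2-\alpha}+\frac{\beta}{2-\beta}. \tag{4}$$
For $\alpha=\beta=1$ it reads $\theta\le\sqrt5-2$. Its strict form is the sufficient condition developed in [7–9] and proved for quasi-nonexpansive operators by Maulén, Fierro, and Peypouquet [10].

For general operators, instability is easily produced with plane rotations; see Poon and Liang [11] for the effect of spiralling on inertial methods. Such examples say nothing about subgradient projections, because a function cannot decrease all the way around a closed curve. Moreover, (4) is far from necessary for metric projections. When $\alpha=1$ and $\beta\le1$, the method is then an inertial projected gradient method, and every constant $\theta<1$ is allowed [12]. One might expect subgradient projections to retain part of this advantage.

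We show that they retain none of it. For every $A$ of rank at least three and every choice of parameters violating (4), we construct two finite systems of linear inequalities, and two starting points, for which the algorithm diverges (Theorem 9). For rank at least four, we construct Lipschitz convex constraints with a divergent sequence satisfying $\|x^k-x^{k-1}\|^2\le1/k$ (Theorem 10). Thus $k^2$ cannot be replaced by $k$ in (2), and the exponent $2$ in (3) cannot be increased. To our knowledge, neither bound was known to be sharp for subgradient projections.

We first prescribe an orbit and then interpolate convex functions, as Goujaud, Taylor, and Dieuleveut [13] do for the heavy-ball method. Our orbit follows a closed curve covered by two self-contracted arcs, and each function drives it along one arc. The link between such arcs and convex descent is known in continuous time [14, 15]. The additional ingredient is that a subgradient projection can be almost switched off at points in strictly convex position, which lets each function return to a high value at negligible cost.

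Section 2 contains definitions and a geometric lemma. Section 3 states the algorithm and proves the results.

## 2. Preliminaries

We write $I$ for the identity and $\operatorname{Fix}(T)$ for the set of fixed points of $T$. An operator $T$ is *firmly quasi-nonexpansive* if
$$\langle x-Tx,x-z\rangle\ge\|x-Tx\|^2\quad\text{for all }x\text{ and all }z\in\operatorname{Fix}(T).$$
Equivalently, $2T-I$ is quasi-nonexpansive. We call $T-I$ *demiclosed at $0$* if $x^k\rightharpoonup x$ and $Tx^k-x^k\to0$ imply $Tx=x$.

**Definition 1.** Let $f$ be a Lipschitz convex function on a Hilbert space with $\{f\le0\}\neq\emptyset$. A *subgradient projection* for $f$ is given by $G_fx=x$ if $f(x)\le0$, and otherwise by
$$G_fx=x-\frac{f(x)}{\|\zeta\|^2}\,\zeta,\qquad\zeta\in\partial f(x).$$

The operator $G_f$ is firmly quasi-nonexpansive, with fixed-point set $\{f\le0\}$ [5]. If $f$ is $K$-Lipschitz, then $f(x)\le K\|x-G_fx\|$, so $G_f-I$ is demiclosed at $0$ by weak lower semicontinuity. We call $f$ *polyhedral* if it is the maximum of finitely many continuous affine functions. In that case $G_f$ projects onto the inequality with the largest residual, whenever this inequality is unique. In all our examples the functions are differentiable wherever they are evaluated, so the choice of $\zeta$ plays no role.

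**Definition 2.** A finite family of pairs of vectors $(y^k,p^k)$ with $\langle p^k,y^k\rangle>0$ is *compatible* if there are weights $w_k>0$ such that
$$w_k\langle p^k,y^j\rangle<w_j\langle p^j,y^j\rangle\qquad(k\ne j).$$

Compatibility is unchanged when each vector is multiplied by its own positive factor. We need two lemmas.

**Lemma 3** (Opial [16]). *Let $S$ be a nonempty subset of a Hilbert space. Suppose that $\|x^k-z\|$ converges for each $z\in S$, and that all weak cluster points of $\{x^k\}$ lie in $S$. Then $\{x^k\}$ converges weakly to a point of $S$.*

**Lemma 4.** *Let $e\in\mathbb R^3$ be a unit vector. There are a smooth regular $1$-periodic curve $c$ on the unit sphere, compact intervals $J_1,J_2$ of length less than $1$, and $\delta>0$ such that:*

(i) *the interiors of $J_1,J_2$ cover $\mathbb R/\mathbb Z$ and have a common point $t_*$ at which $c'(t_*)$ is parallel to $e$;*

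(ii) *$\det(c(t),c'(t),c(s))\ge\delta\operatorname{dist}(s-t,\mathbb Z)^2$ for all $s,t$;*

(iii) *$\langle c'(t),c(s)\rangle\ge\delta(s-t)$ whenever $t\le s$ lie in the same $J_i$.*

*Proof.* We work with period $2\pi$. Let $v(t)=(\sqrt2\cos t,\sin t)$. With $\phi=(s-t)/2$ and $m=(s+t)/2$,
$$\langle v'(t),v(s)-v(t)\rangle=2\sin\phi\,(\cos\phi+\sin t\sin m).$$
The last factor is positive for $\pi/4\le t\le s\le5\pi/4$. Indeed, if $m<\pi$, then $\sin t\sin m>0$ and $\cos\phi\ge0$. If $m\ge\pi$, then $\phi\le\pi/4$ and $\sin t\sin m=\frac12(\cos\phi-\cos(t+m))\ge-\frac12$. By compactness, the factor remains positive on an interval $J_1$ extending $[\pi/4,5\pi/4]$ slightly at both ends. By symmetry it is positive on $J_2=J_1+\pi$.

Let $c(t)$ be the unit vector in the direction $(\varepsilon v(t),1)$. Then
$$\langle c'(t),c(s)\rangle=\langle c'(t),c(s)-c(t)\rangle=\varepsilon^2\langle v'(t),v(s)-v(t)\rangle+O(\varepsilon^3|s-t|),$$
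which gives (iii) for small $\varepsilon>0$. The determinant in (ii) is $1-\cos(s-t)$ times a positive continuous periodic function. Finally, take $t_*=5\pi/4$, rotate the curve, and rescale the parameter. □

These properties survive smooth orientation-preserving reparametrization, with another $\delta$. Property (ii) also survives $C^2$-small periodic perturbations, which need not stay on the sphere. Near the diagonal this follows from $\det(c,c',c'')\ge2\delta$ and Taylor's formula, and elsewhere it follows from compactness.

## 3. The Inertial Algorithm and Its Range of Convergence

Let $A\neq0$. Let $U:H_1\to H_1$ and $T:H_2\to H_2$ be firmly quasi-nonexpansive, with $U-I$ and $T-I$ demiclosed at $0$. The problem is *consistent* if
$$\Gamma=\{x\in\operatorname{Fix}(U):Ax\in\operatorname{Fix}(T)\}\ne\emptyset.$$

### 3.1. The Inertial Algorithm

**Algorithm 5.**

*Initialization:* Choose $x^0,x^1\in H_1$, $\alpha\in(0,2)$, and $\gamma>0$ with $\beta:=\gamma\|A\|^2<2$.

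*Iterative step:* For $k\ge1$, choose $\theta_k\in[0,1)$ and compute
$$\begin{aligned}
y^k&=x^k+\theta_k(x^k-x^{k-1}),\\
u^k&=y^k+\gamma A^*(T-I)Ay^k,\\
x^{k+1}&=(1-\alpha)u^k+\alpha Uu^k.
\end{aligned}$$

This is the algorithm of [6] for the quasi-nonexpansive operators $2U-I$ and $2T-I$, with the parameters of that paper set to $\alpha_k=\alpha/2$ and $\eta=1/2$. When $\alpha,\beta<1$, it is also that algorithm for $U$ and $T$ themselves.

### 3.2. Asymptotic Convergence

**Lemma 6** (see [6, Theorem 6 and Remark 7]). *Suppose that $\Gamma\neq\emptyset$, that $0\le\theta_k\le\theta<1$, and that (3) holds. Then Algorithm 5 converges weakly to a point of $\Gamma$.*

The next statement is known when (4) is strict [10, Theorem 6]. We give the standard argument in a form that includes equality.

**Proposition 7.** *Suppose that $\Gamma\ne\emptyset$, that $\theta_k\equiv\theta\in[0,1)$, and that (4) holds. Then Algorithm 5 converges weakly to a point of $\Gamma$.*

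*Proof.* Take $z\in\Gamma$, and put $\varphi_k=\|x^k-z\|^2$ and $d^k=x^k-x^{k-1}$. Firm quasi-nonexpansiveness gives $\varphi_{k+1}\le\|y^k-z\|^2-V_k$, where
$$V_k=\gamma(2-\beta)\|(T-I)Ay^k\|^2+\alpha(2-\alpha)\|(U-I)u^k\|^2.$$
By the Cauchy–Schwarz inequality,
$$V_k\ge\frac{2-\beta}{\beta}\|u^k-y^k\|^2+\frac{2-\alpha}{\alpha}\|x^{k+1}-u^k\|^2\ge\frac1\kappa\|d^{k+1}-\theta d^k\|^2.$$
Also, $\|y^k-z\|^2=(1+\theta)\varphi_k-\theta\varphi_{k-1}+\theta(1+\theta)\|d^k\|^2$. Hence $W_k=\varphi_k-\theta\varphi_{k-1}+\kappa^{-1}(1-\theta)\|d^k\|^2$ satisfies
$$W_{k+1}\le W_k-\frac\theta\kappa\|d^{k+1}-d^k\|^2-\Big(\frac{(1-\theta)^2}{\kappa}-\theta(1+\theta)\Big)\|d^k\|^2.$$
Thus $\varphi_k\le\theta\varphi_{k-1}+W_1$, so $\{x^k\}$ is bounded and $W_k$ converges.

If $\theta=0$, then $d^k\to0$ directly. Otherwise $d^{k+1}-d^k\to0$. Then $x^{k+n}-x^k=nd^k+o(1)$ for each fixed $n$, and boundedness again forces $d^k\to0$. Therefore $\varphi_k-\theta\varphi_{k-1}$ converges, and so does $\varphi_k$. It follows that $V_k\to0$. By demiclosedness all weak cluster points lie in $\Gamma$, and Lemma 3 applies. □

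### 3.3. Construction of Orbits

From now on $\theta_k\equiv\theta$. Given sequences $\{x^k\}$ and $\{u^k\}$, we denote the two evaluation points and the two corrections by
$$y_1^k=x^k+\theta(x^k-x^{k-1}),\quad y_2^k=u^k,\quad p_1^k=y_1^k-u^k,\quad p_2^k=u^k-x^{k+1}. \tag{5}$$

**Lemma 8.** *Let $\theta\in(0,1)$, and let $D_1,D_2$ be positive definite quadratic forms on $\mathbb R^3$. Suppose that a unit vector $e$ and positive numbers $\lambda_1,\lambda_2$ with sum $1$ satisfy*
$$(1-\theta)^2\sum_{i=1}^2\lambda_i^2\big(2D_i(e)-1\big)<\theta(1+\theta). \tag{6}$$
*Then there are numbers $\nu,\Lambda$, an integer $N$, and sequences $\{x^k\},\{u^k\}$ in $\mathbb R^3$, indexed by $\mathbb Z$, such that:*

(i) *$x^{k+N}=\Lambda x^k\ne0$, $u^{k+N}=\Lambda u^k$, and $x^{k+1}\ne x^k$;*

(ii) *$\langle p_i^k,y_i^k\rangle=\nu D_i(p_i^k)>0$ for all $i,k$;*

(iii) *for each $i$, the family $(y_i^k,p_i^k)_{1\le k\le N}$ is compatible.*

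*This can be achieved* (a) *with $\nu=1$ and $\Lambda>1$, and also* (b) *with $\nu>1$ and $\Lambda=1$.*

*Proof. Step 1: choice of speed.* Take the curve of Lemma 4. Choose smooth $1$-periodic functions $\chi_1,\chi_2\ge0$ with sum $1$ and $\chi_i(t_*)=\lambda_i$, such that $\chi_i>0$ exactly on the interior of $J_i$ modulo $1$. Define
$$\begin{aligned}
\Phi_\nu&=\tfrac12\Big[\theta(1+\theta)\|c'\|^2-(1-\theta)^2\sum_i\chi_i^2\big(2\nu D_i(c')-\|c'\|^2\big)\Big],\\
\Psi_\nu&=(1-\theta)^2\big[\nu\chi_1D_1(c')-\nu\chi_2D_2(c')-\chi_1\|c'\|^2\big].
\end{aligned}$$
Regard the $\chi_i$ as functions on the curve. Then $\Phi_1/\|c'\|^2$ does not depend on the parametrization, and it is positive at $t_*$ by (6). The integral $\int_0^1\Phi_1\,dt$ is the arc-length integral of this quantity times the speed. We reparametrize so that the speed is much larger near $t_*$ than elsewhere, and obtain
$$\int_0^1\Phi_1\,dt>0. \tag{7}$$
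In case (a) let $\nu_0=1$. In case (b) let $\nu_0>1$ be the zero of the strictly decreasing affine function $\nu\mapsto\int_0^1\Phi_\nu\,dt$.

*Step 2: trial orbits.* Let $N$ be large, $h=1/N$, and $t_k=kh$. The unknowns are $\nu$ and two $N$-periodic real sequences $\{\tau_k\},\{\sigma_k\}$. They range over the box
$$|\nu-\nu_0|\le\sqrt h,\qquad\Big|\tau_k-\frac{\Phi_{\nu_0}(t_k)}{1-\theta}\Big|\le\sqrt h,\qquad|\sigma_k-\Psi_{\nu_0}(t_k)|\le\sqrt h. \tag{8}$$
All constants below are uniform in $N$, in the indices, and over this box. Functions without an argument are evaluated at $t_k$.

Set $r_0=1$, $r_{k+1}=r_k\exp(h^2\tau_k)$, and $x^k=r_kc(t_k)$. Put $\Lambda=r_N$ and $S^k=(y_1^k-x^{k+1})/r_k$. Taylor's formula gives
$$\begin{aligned}
y_1^k/r_k&=c+\theta hc'+\theta h^2\big(\tau_{k-1}c-\tfrac12c''\big)+O(h^3),\\
S^k&=-(1-\theta)hc'-h^2\big((\tau_k-\theta\tau_{k-1})c+\tfrac{1+\theta}2c''\big)+O(h^3).
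\end{aligned} \tag{9}$$
Divide the total correction between the two operators by setting
$$P_1^k=S^k+\chi_2h^2\sigma_kc,\qquad P_2^k=S^k-\chi_1h^2\sigma_kc,\qquad p_i^k=r_k\chi_iP_i^k.$$
Since $p_1^k+p_2^k=r_kS^k$, the choice $u^k=y_1^k-p_1^k$ agrees with (5). By (8) and (9),
$$P_i^k=-(1-\theta)hc'+O(h^2),\qquad y_i^k/r_k=Y_i(t_k)+O(h^{5/2}). \tag{10}$$
Here $Y_i=c+hc_{i1}+h^2c_{i2}$, with smooth periodic $c_{i1},c_{i2}$ independent of $h$ and of the unknowns.

*Step 3: switching an operator off.* When $\chi_i(t_k)=0$, we replace the zero correction by
$$p_i^k=r_kh^4v,\qquad v=Y_i'\times Y_i+\varsigma c,$$
where $\varsigma$ is a scalar. We subtract $h^4v$ from $P_{3-i}^k$ and update $p_{3-i}^k$ and $u^k$. This preserves the total correction and (10).

Choose $\varsigma$ so that
$$\langle v,y_i^k/r_k\rangle-\nu h^4D_i(v)=0.$$
For $\varsigma\in[-1,1]$, the left side has derivative $1+O(h)$, and its value at $0$ is $O(h^{5/2})$. So there is a unique root in this interval. It is $O(h^{5/2})$ and depends continuously on the unknowns. Thus (ii) holds for this pair $(i,k)$.

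For small $h$, the curve $Y_i$ satisfies Lemma 4(ii) with a fixed constant $\delta'>0$. Hence $\langle v,y_i^j/r_j\rangle\le-\delta'h^2+O(h^{5/2})$ for $j\not\equiv k\pmod N$, and therefore
$$\langle p_i^k,y_i^j\rangle<0\qquad\text{if }\chi_i(t_k)=0\text{ and }j\not\equiv k\pmod N. \tag{11}$$

*Step 4: determining the unknowns.* The remaining cases of (ii) follow if, for all $i$ and $k$,
$$\langle P_i^k,y_i^k/r_k\rangle=\nu\chi_iD_i(P_i^k). \tag{12}$$
Put $a_k=\frac12(1-\theta+2\theta^2)\|c'\|^2-\tau_k+\theta\tau_{k-1}$. Use (9), together with $\langle c,c'\rangle=0$ and $\langle c,c''\rangle=-\|c'\|^2$. After division by $h^2$, the two equations (12) become
$$\begin{aligned}
a_k+\chi_2\sigma_k&=(1-\theta)^2\nu\chi_1D_1(c')+O(h),\\
a_k-\chi_1\sigma_k&=(1-\theta)^2\big(\nu\chi_2D_2(c')+\chi_1\|c'\|^2\big)+O(h).
\end{aligned}$$
Their combination with weights $\chi_1,\chi_2$ and their difference form the equivalent system
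$$\tau_k-\theta\tau_{k-1}=\Phi_\nu(t_k)+R_k,\qquad\sigma_k=\Psi_\nu(t_k)+R_k'. \tag{13}$$
The remainders $R_k,R_k'$ are $O(h)$, are $N$-periodic in $k$, and are continuous in the unknowns.

Given a point of the box (8), compute these remainders. Let $\tilde\nu=1$ in case (a). In case (b), let $\tilde\nu$ solve $\sum_{k=1}^N(\Phi_{\tilde\nu}(t_k)+R_k)=0$. In both cases $\tilde\nu=\nu_0+O(h)$. Then put
$$\tilde\tau_k=\sum_{j\ge0}\theta^j\big(\Phi_{\tilde\nu}(t_{k-j})+R_{k-j}\big),\qquad\tilde\sigma_k=\Psi_{\tilde\nu}(t_k)+R_k'.$$
Every coordinate of the new point is within $O(h)$ of the center of the box. For small $h$ this defines a continuous self-map of the box, and Brouwer's theorem gives a fixed point. It solves (13), and
$$(1-\theta)\log\Lambda=h^2\sum_{k=1}^N\big(\Phi_\nu(t_k)+R_k\big).$$
In case (a), the right side is $h\int_0^1\Phi_1\,dt+O(h^2)$, which is positive by (7). In case (b), it is zero and $\nu>1$. This proves (i) and (ii).

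*Step 5: compatibility.* Fix $i$, and call $k$ *active* if $t_k$ is interior to $J_i$. The active indices are consecutive, and they represent each residue class with $\chi_i>0$ exactly once. For active $k,j$, put
$$\ell_{kj}=\frac{\langle P_i^k,y_i^j/r_j\rangle}{(1-\theta)h^2\|c'(t_k)\|^2},\qquad b_k=\ell_{kk},\qquad n=k-j.$$
By (10) and (12), we have $0<b_k\le K$ for a constant $K$, and $b_{k+1}-b_k=O(h)$. Moreover,
$$\ell_{kj}=b_k-\frac{\langle c'(t_k),c(t_j)\rangle}{h\|c'(t_k)\|^2}+O(h|n|).$$
Using Lemma 4(iii) and enlarging $K$, we obtain
$$\ell_{kj}\le Kn\ \ (n\ge1),\qquad\ell_{kj}\le K-\frac{|n|}K\ \ (n\le-1),\qquad\ell_{kj}=b_j+n+O(hn^2). \tag{14}$$

Define positive weights on the active indices by
$$w_{k+1}=\omega(b_k)w_k,\qquad\omega(b)=(1+b^{-1}+b^{-2})^{-1}.$$
We claim that $\varrho:=w_k\ell_{kj}/(w_jb_j)<1$ whenever $n\neq0$.

The function $\omega$ is increasing and satisfies $\omega(b)<\min\{1,b^2\}$. For $n\ge1$ this gives $\varrho\le b_jKn\,\omega(K)^{n-1}$. Hence there are constants $n_0$ and $b_*\in(0,1/2)$ such that the claim holds if $|n|>n_0$ or $b_j<b_*$. For negative $n$, it holds in these cases because $\ell_{kj}<0$ by (14).

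In the remaining cases, $b=b_j$ lies in $[b_*,K]$, we have $1\le|n|\le n_0$, and
$$\varrho=\omega(b)^n(1+n/b)+O(h).$$
The main term is less than $1$. For $n\ge1$ this follows from $1+n/b\le(1+1/b)^n<\omega(b)^{-n}$. For $n\le-1$ it is clear if $b\le|n|$. If $b>|n|$, then
$$1-|n|/b\le(1-1/b)^{|n|}<\omega(b)^{|n|},$$
because $(1-1/b)/\omega(b)=1-b^{-3}$. By compactness the gap is uniform, so the claim holds for small $h$.

The active pairs are therefore compatible. By (11), the whole family becomes compatible when all other pairs are given a sufficiently large weight. □

### 3.4. Divergence without the Safeguard

**Theorem 9.** *Let $A$ have rank at least three, possibly infinite. Fix $\alpha,\beta\in(0,2)$ and $\theta_k\equiv\theta\in[0,1)$. Algorithm 5 converges weakly to a solution, for all starting points and all consistent problems with $U=G_f$ and $T=G_g$, if and only if (4) holds.*

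*If (4) fails, both of the following occur.*

(a) *There are maxima $f,g$ of finitely many continuous linear functionals, so that $0\in\Gamma$, and a generated sequence with $x^{k+N}=\Lambda x^k\ne0$ for some $N$ and some $\Lambda>1$.*

(b) *There are polyhedral $f,g$ with $f(0)<0$ and $g(0)<0$, and a generated sequence that is periodic and nonconstant.*

*Proof.* Proposition 7 gives sufficiency. Suppose that (4) fails.

Choose a three-dimensional subspace $F\subset(\ker A^*)^\perp$ containing a unit vector $\zeta$ with $\|A^*\zeta\|$ close to $\|A\|$. Let $E=A^*F$, and let $B:E\to F$ be the inverse of $A^*|_F$. On $E\cong\mathbb R^3$ put
$$D_1(p)=\|Bp\|^2/\gamma,\qquad D_2(p)=\|p\|^2/\alpha. \tag{15}$$
Take
$$e=\frac{A^*\zeta}{\|A^*\zeta\|},\qquad\lambda_1=\frac{\beta}{\kappa(2-\beta)},\qquad\lambda_2=\frac{\alpha}{\kappa(2-\alpha)}.$$
As $\|A^*\zeta\|\to\|A\|$, we have $D_1(e)\to1/\beta$, and the sum in (6) tends to $1/\kappa$. Thus (6) holds for a suitable $\zeta$, and Lemma 8 applies.

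For either case of that lemma, let $w_i^k$ be compatibility weights. For $1\le k\le N$, set
$$\xi_i^k=\frac{p_i^k}{D_i(p_i^k)},\qquad m_i^k=w_i^k\langle p_i^k,y_i^k\rangle,\qquad L_i^k=\nu\log m_i^k.$$
Then
$$\langle\xi_i^k,y_i^k\rangle=\nu,\qquad\langle\xi_i^k,y_i^l\rangle<\nu\,m_i^l/m_i^k\quad(k\ne l). \tag{16}$$
Since $1-\nu+\nu t\le t^\nu$ for $t>0$, it follows that
$$1+\langle\xi_i^k,y_i^l-y_i^k\rangle<\exp(L_i^l-L_i^k)\qquad(k\ne l). \tag{17}$$
Define
$$\begin{aligned}
g(w)&=\sup_k\ \exp(L_1^k)\big(1+\langle B\xi_1^k,w-Ay_1^k\rangle\big),\\
f(x)&=\sup_k\ \exp(L_2^k)\big(1+\langle\xi_2^k,x-y_2^k\rangle\big).
\end{aligned} \tag{18}$$
We have $\langle B\xi,Ay\rangle=\langle\xi,y\rangle$. So by (17), the $k$th piece is the unique maximal piece of $g$ at $Ay_1^k$, and of $f$ at $y_2^k$. Its value there is positive. Consequently,
$$\gamma A^*(G_g-I)Ay_1^k=-\frac{\xi_1^k}{D_1(\xi_1^k)}=-p_1^k,\qquad\alpha(G_f-I)y_2^k=-\frac{\xi_2^k}{D_2(\xi_2^k)}=-p_2^k. \tag{19}$$
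Thus the first $N$ steps of the algorithm reproduce the orbit.

At the origin, the pieces in (18) have the values $\exp(L_i^k)(1-\nu)$. In case (a) the pieces are therefore linear, and (19) extends to all $k$ by positive homogeneity. In case (b) they are negative at the origin, and (19) extends by periodicity. □

### 3.5. Sharpness of the Safeguard

We now let the periodic orbit shrink slowly while it oscillates in a fourth direction.

**Theorem 10.** *Let $A$ have rank at least four, and let $\alpha,\beta\in(0,2)$ and $\theta\in(0,1)$ violate (4). There are Lipschitz convex functions $f,g$ with $0\in\Gamma$ for which Algorithm 5, with $U=G_f$, $T=G_g$, $\theta_k\equiv\theta$, and suitable starting points, generates a bounded sequence that has no weak limit and satisfies*
$$\|x^k-x^{k-1}\|^2\le1/k\qquad(k\ge1).$$
*Consequently, the rule*
$$\theta_k=\min\Big\{\theta,\ \frac1{k^q\|x^k-x^{k-1}\|^2}\Big\} \tag{20}$$
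*guarantees weak convergence for all starting points and all consistent problems with subgradient projections if and only if $q>1$. Also, the exponent $2$ in (3) cannot be replaced by a larger one.*

*Proof.* Take the periodic orbit in the proof of Theorem 9(b), for which $\nu>1$. Mark its vectors with bars, and extend the numbers $m_i^k$ periodically. Enlarge $F$ to a four-dimensional subspace $F'\subset(\ker A^*)^\perp$. Let $e_4\in A^*F'$ be a unit vector orthogonal to $E$, and extend $B$ and (15) to $A^*F'$.

*Step 1: the sequence.* Let $\varepsilon>0$ be small, and take an integer $k_0\ge\varepsilon^{-2}$. Constants below may depend on the periodic orbit, but not on $\varepsilon$ or $k_0$. Put
$$\rho_k=k^{-1/2},\qquad\eta_k=\varepsilon\cos\log k,\qquad M_k=D_1(\bar p_1^k)+D_2(\bar p_2^k).$$
Let $s_{k_0-1}=s_{k_0}=0$, and for $k\ge k_0$ let
$$s_{k+1}-\theta s_k=s_k-\theta s_{k-1}-\eta_kM_k/k.$$
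Then $s_{k+1}-s_k=O(\varepsilon/k)$. The sequence $M_k$ is periodic with mean $\bar M>0$, so summation by parts gives
$$s_{k+1}-\theta s_k=-\varepsilon\bar M(\sin\log k-\sin\log k_0)+O(\varepsilon/k_0).$$
Hence $s_k=O(\varepsilon)$, and $s_k$ has no limit when $\varepsilon$ is small. Define
$$x^k=\rho_k\bar x^k+s_ke_4,\qquad u^k=y_1^k-\rho_k\bar p_1^k-\rho_k^2\eta_kD_1(\bar p_1^k)e_4,$$
with the notation (5). The sequence $\{x^k\}$ is bounded, has no weak limit, and satisfies $\|x^k-x^{k-1}\|^2=O(1/k)$.

Fix $i\in\{1,2\}$ and omit it from the notation. For $k\ge k_0$, the $E$-component of $p^k$ is $\rho_k(\bar p^k+O(1/k))$, and its $e_4$-coordinate is $\rho_k^2\eta_kD(\bar p^k)$. Put $\xi^k=p^k/D(p^k)$, and write
$$y^k=\rho_ka_k+z_ke_4,\qquad\xi^k=\rho_k^{-1}b_k+\zeta_ke_4,\qquad\nu_k=\langle b_k,a_k\rangle,$$
where $a_k,b_k\in E$.

Note that $\rho_{k\pm1}/\rho_k=(1\pm\rho_k^2)^{-1/2}$. So on each residue class modulo $N$, the tuple $(a_k,b_k,\zeta_k,\nu_k)$ is a smooth function of $(\rho_k,\eta_k)$. At $\rho_k=0$ this function equals $(\bar y^k,\bar\xi^k,\eta_k,\nu)$. Therefore
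$$(a_k,b_k,\zeta_k,\nu_k)=(\bar y^k,\bar\xi^k,\eta_k,\nu)+O(\rho_k), \tag{21}$$
and the tuple changes by $O(\varepsilon/k)$ when $k$ increases by $N$. Also, $z_k=O(\varepsilon)$ and $z_{k+1}-z_k=O(\varepsilon/k)$.

*Step 2: the function values.* Set $L^k=\nu\log(\rho_km^k)$ for $k_0\le k<k_0+N$, and continue by
$$L^{k+N}=L^k+\nu_k\log\frac{\rho_{k+N}}{\rho_k}+\langle b_k,a_{k+N}-a_k\rangle+\zeta_k(z_{k+N}-z_k). \tag{22}$$
By (21), this increment equals
$$\nu\log\frac{\rho_{k+N}}{\rho_k}+\langle\bar\xi^k,a_{k+N}-a_k\rangle+\sum_{j=k}^{k+N-1}\eta_j(z_{j+1}-z_j)+O(k^{-3/2}).$$
Summing along a residue class gives
$$L^k=\nu\log(\rho_km^k)+\sum_{j=k_0}^{k-1}\eta_j(z_{j+1}-z_j)+O(\varepsilon).$$
For $k,l\ge k_0$, put $t=\rho_lm^l/(\rho_km^k)$ and $X=\log t$. Then
$$L^l-L^k=\nu X+O(\varepsilon(1+|X|)). \tag{23}$$

*Step 3: proof of (17) for all distinct $k,l\ge k_0$.* By (16) and (21),
$$1+\langle\xi^k,y^l-y^k\rangle\le1-\nu+\nu\mu t+O(\varepsilon(1+t)). \tag{24}$$
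Here $\mu=1$ if $k\equiv l\pmod N$, and otherwise $\mu$ is a fixed number in $(0,1)$.

For small $t$, the right side of (24) is negative. For large $t$, it is at most $(\nu+1)t$, while (23) gives $\exp(L^l-L^k)\ge t^{(1+\nu)/2}$. Thus (17) holds for $t$ outside a compact subinterval of $(0,\infty)$ that does not depend on the small number $\varepsilon$. On that interval, $t^\nu-(1-\nu+\nu\mu t)$ has a positive lower bound if $\mu<1$ or $|X|\ge1$. In these cases (17) follows from (23) and (24) for small $\varepsilon$.

It remains to consider $k\equiv l\pmod N$ and $0<|X|\le1$, so that $t=\rho_l/\rho_k$. Along this residue class, between $k$ and $l$, each of $a,b,\zeta,\nu,z$ has total variation $O(\varepsilon|X|)$. Put
$$\Delta=\langle b_k,a_l-a_k\rangle+\zeta_k(z_l-z_k)=O(\varepsilon|X|).$$
Summing (22) with the coefficients frozen at $k$ gives $L^l-L^k=\nu_kX+\Delta+O(\varepsilon X^2)$. Therefore
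$$\begin{aligned}
\exp(L^l-L^k)&=t^{\nu_k}+\Delta+O(\varepsilon X^2),\\
1+\langle\xi^k,y^l-y^k\rangle&=1+\nu_k(t-1)+\Delta+O(\varepsilon X^2).
\end{aligned}$$
Since $\nu_k=\nu+O(\varepsilon)$ and $\nu>1$, the difference $t^{\nu_k}-1-\nu_k(t-1)$ is at least a positive constant times $X^2$. This proves (17) for small $\varepsilon$.

*Step 4: conclusion.* Define $f,g$ by (18), with the suprema over $k\ge k_0$. By (23) and $\nu>1$, we have $\exp(L^k)/\rho_k\to0$. Hence the slopes of the pieces tend to zero, and the pieces tend to zero uniformly on bounded sets. So $f$ and $g$ are convex and Lipschitz, and only finitely many pieces matter near any point where the function is positive. Now (17) gives (19) as before. Moreover, $1-\langle\xi^k,y^k\rangle=1-\nu+O(\varepsilon)<0$, so $0\in\Gamma$.

Renumber the sequence so that it starts with $x^{k_0-1},x^{k_0}$. Replacing $f,g$ by $f(K\,\cdot),g(K\,\cdot)$ divides the orbit by $K$. For large $K$ this gives $\|x^k-x^{k-1}\|^2\le1/k$.

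For $q\le1$, the rule (20) selects $\theta_k=\theta$ at every step of this divergent sequence. For $q>1$ it implies (3), and Lemma 6 gives convergence. Finally, the same sequence satisfies (3) with any exponent larger than $2$. □

*Remark 11.* The functions in Theorem 9(b) depend on three coordinates and are affine near the finitely many evaluation points. Convolution with a narrow symmetric mollifier therefore gives $C^\infty$ convex functions with the same periodic orbit. The divergent examples also carry over to the self-adaptive step
$$\gamma_k=\beta\,\frac{\|(T-I)Ay^k\|^2}{\|A^*(T-I)Ay^k\|^2}$$
of the kind introduced in [17]. One only has to take $D_1(p)=\|p\|^2/\beta$ in (15).

In summary, with constant $\alpha$ and $\beta$, subgradient projections allow no more unsafeguarded inertia than arbitrary quasi-nonexpansive operators once $A$ has rank three. From rank four on, they also allow no better exponents in (2) and (3). Our examples use $x^0\ne x^1$ and inequalities with very unequal weights. We leave open the exact range for starts with $x^0=x^1$, for normalized inequalities, and for operators $A$ of smaller rank.
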